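# The Critical Block Length for Learning to Control in Linear Time-Varying Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must an unknown linear system stay constant for a controller to learn enough to stabilize it? We study this question in the episodic block model, where a pair $(A,B)$ with $n$ states and $m$ inputs changes every $L$ steps. The models may have any correlation across blocks, provided each has a bounded conditional density. The critical block length is
$$L^*=n+\min_{1\le k\le m}\big(k+\lceil n/k\rceil\big),$$
which equals $n+\lceil2\sqrt n\rceil$ once $m\ge\sqrt n$. If $L\ge L^*$, one finite-gain controller, probing at most $\lceil\sqrt n\rceil$ inputs, stabilizes the system at every parameter amplitude. If $L<L^*$, all controllers of any given gain fail at large amplitude, even when they know the task distribution and every past model. With no limit on the gain, the critical length is $n+\Theta(\sqrt n+n/m)$, and $L^*$ is exactly the least time in which a generic unknown system can be steered to the origin. When $A$ or $B$ is shared across blocks and has been meta-learned, we find the exact critical length for all controllers.

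## 1 Introduction

A controller in a time-varying environment has a deadline: it must identify the current model and act on it before the model changes. Lin, Wang and Zhang [1] formalized such linear time-varying (LTV) systems by an episodic block model, patterned on block fading, and proposed meta-learning to make short blocks sufficient. Their analysis assumes offline resets and a stabilizing controller for each online block. It leaves adaptive control, and the choice of the block length $L$ in real time, to later work.

This raises a question that precedes the design of any particular algorithm. *How short can the blocks be if the controller must stabilize the system by itself, and how much can experience from other blocks shorten them?*

Identifying $(A,B)$ takes $n+m$ transitions, and steering a known generic system to the origin takes $\lceil n/m\rceil$ more. One might expect the answer to be their sum. For $m=n$ the sum is too large by a factor approaching two, because each input takes a step to learn and most inputs do not repay that step. Put
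$$\ell=\min_{1\le k\le m}\big(k+\lceil n/k\rceil\big)=\begin{cases}m+\lceil n/m\rceil,&m\le\sqrt n,\\ \lceil2\sqrt n\rceil,&m\ge\sqrt n.\end{cases}$$

Our contributions are as follows.

(1) When both matrices vary, the critical block length for finite-gain control is exactly $n+\ell$. At or above it, no prior knowledge, reset or initial stabilizer is needed. Below it, even a perfect meta-learner diverges once the parameters are large enough.

(2) For controllers of unrestricted gain, we determine the excess of the critical length over $n$ within a factor of about three. We also prove that $n+\ell$ is exactly the minimum time for steering a generic unknown noiseless system to the origin.

(3) We quantify the value of a shared component. A shared $A$ lowers the critical length to $\ell$, and a shared $B$ lowers it to $n+\lceil n/m\rceil$. Both values are exact for all controllers.

Two limitations should be noted. When both matrices vary, we do not decide whether gains that grow with the amplitude can beat $n+\ell$. Also, the amplitude at which divergence begins depends on the dimensions and is not explicit.

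### 1.1 Related Work

*Meta-Learning:* The guarantees in [1], and the recent PAC-Bayes bounds of Huang and Michailidis [2], concern estimation and prediction for systems with controlled growth. They do not address whether a changing unstable system can be stabilized.

*Stabilization under Random Parameters:* The uncertainty threshold principle [3], control capacity [4] and its vector extension [5] treat parameters redrawn independently at every step, where nothing can be learned. Xue and Guo [6] characterize adaptive stabilizability for finitely many known modes. For unknown switched systems, stability is known under sufficiently slow switching [7]. To our knowledge, the published literature contains no sharp block length for multi-input systems drawn from a continuum.

*System Identification:* An online experiment can identify a controllable system in $n+m$ steps [8], and data can suffice for deadbeat control without identifying the system [9]. Minimal experiments for robust stabilization are studied in [10]. These works do not optimize the combined time for learning and steering. Chen and Hazan [11] show that black-box control has an exponential transient, since the first $\Omega(n)$ states keep entering unexplored directions. We use their idea of revealing the matrix one orthogonal direction at a time. Our main concern is what happens after step $n$.

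*Block Fading:* Zheng and Tse [12] showed that $k$ antennas give $k(T-k)$ degrees of freedom in a noncoherent block of length $T$, so that some antennas may be best left unused; see also [13]. Our condition $L\ge n+\ell$ has the same form: $k(L-n-k)\ge n$ for some $k\le m$.

## 2 Problem Formulation

### 2.1 Episodic Block Model for LTV Systems

In block $d=0,1,\dots$ the system obeys
$$x_{t+1}=A_dx_t+B_du_t+w_t,\qquad dL\le t<(d+1)L,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $x_0$ is fixed, and the $w_t\sim\mathcal N(0,\sigma_w^2I_n)$ are independent. Write $z_t=(x_t,u_t)$ and
$$[A_d,B_d]=\gamma\theta_d,\qquad\|\theta_d\|_F\le1.$$
We call $\gamma\ge1$ the *amplitude*. We consider three regimes, and define two lengths for each.

| Regime | Fixed, known part of $\theta_d$ | $L^*$ | $L_0$ |
|---|---|---|---|
| General | none | $n+\ell$ | $n+\max\{\lceil n/m\rceil,\lceil(2\sqrt n-1)/3\rceil\}$ |
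| Shared $A$ | first $n$ columns, with distinct nonzero eigenvalues | $\ell$ | $L^*$ |
| Shared $B$ | last $m$ columns, of rank $m$ | $n+\lceil n/m\rceil$ | $L^*$ |

The remaining columns form the varying part $\Xi_d\in\mathbb R^{n\times N}$, where $N=n+m$, $m$ or $n$, respectively. Let $\mathcal H_d$ contain everything that precedes block $d$: offline data, the controller's random seed, and all earlier models and disturbances.

**Assumption 1.** *Given $\mathcal H_d$, the matrix $\Xi_d$ has a density bounded by a constant $C_0$. The noise in block $d$ is independent of $(\mathcal H_d,\theta_d)$.*

No independence across blocks or stationarity is required. For example, an adversary may choose each model from the past, provided a small uniform perturbation is then added.

A *controller* is any measurable rule that computes $u_t$ from $\mathcal H_d$ and the states seen in the current block. It may depend on $\gamma$ and on the law of the models, so every meta-learning method is included. It has *gain* $\kappa$ if
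$$\|u_t\|\le\kappa\Big(1+\max_{dL\le s\le t}\|x_s\|\Big).$$
It *stabilizes* the system if $\sup_t\mathbb E\|x_t\|^p<\infty$ for some $p>0$. The system *diverges* if $\liminf_d d^{-1}\log\|x_{dL}\|>0$ almost surely.

### 2.2 Control Based on Partial Identification

Let $k$ be the smallest minimizer in the definition of $\ell$, or $k=m$ if $B$ is shared. For $L\ge L^*$ and $\kappa\ge1$, the controller $\pi_\kappa$ uses only the first $k$ inputs. It runs two phases in each block, with time counted from the start of the block.

*Training:* Unless $A$ is shared, apply $u_t=0$ for $n$ steps. Then, unless $B$ is shared, apply $u_t=\|x_t\|e_i$ for $i=1,\dots,k$ in turn. This takes $M=L^*-\lceil n/k\rceil$ steps. Solve the square linear system $x_{t+1}=\hat Ax_t+\hat Bu_t$, $t<M$, for the unknown entries of $\hat A\in\mathbb R^{n\times n}$ and $\hat B\in\mathbb R^{n\times k}$.

*Steering:* Let $h=\lceil n/k\rceil$ and $\mathcal C_h(A,B)=[B,AB,\dots,A^{h-1}B]$. Write $-\hat A^hx_M$ as a combination of the first $n$ columns of $\mathcal C_h(\hat A,\hat B)$. The coefficients are inputs that bring the predicted state $\hat x_t$ to zero at time $L^*$. If they all pass the test $\|u_t\|\le\kappa\|\hat x_t\|$, apply them, shrinking each to norm $\kappa\|x_t\|$ when necessary.

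If the test fails, or either linear system is singular, the steering inputs are zero. The input is also zero after time $L^*$. Thus $\|u_t\|\le\kappa\|x_t\|$ always. We write $\pi_\infty$ for the version with no test and no shrinking.

## 3 Performance Analysis

We first study one block. Divide $x_{dL+t}$ and $u_{dL+t}$ by $\gamma^t\|x_{dL}\|$, and $w_{dL+t}$ by $\gamma^{t+1}\|x_{dL}\|$. This gives the *normalized block*
$$x_{t+1}=\theta z_t+w_t,\qquad\|x_0\|=1,\qquad\theta=[A,B].\tag{1}$$
Let $y_t\in\mathbb R^N$ be the part of $z_t$ that multiplies $\Xi$. Since the amplitude contributes a factor $\gamma^L$ per block, the question is whether $\|x_L\|$ in (1) can be made arbitrarily small. We will use the following genericity fact.

**Lemma 1.** *Let $A$ have distinct eigenvalues. For almost every $B\in\mathbb R^{n\times k}$:*

*(i) the first $n$ columns of $[B,AB,A^2B,\dots]$ are independent;*

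*(ii) if $kh<n$ and $r\ne0$ is a polynomial of degree at most $h$, then the range of $r(A)$ is not contained in that of $\mathcal C_h(A,B)$.*

*The same holds for almost every pair $(A,B)$, and for almost every $A$ when $B$ is fixed and has rank $k$.*

### 3.1 Lower Bound on $\|x_L\|$: A Semialgebraic Small-Ball Approach

There are two obstacles. 1) (*Dual control.*) When the state is large, a tiny probe reveals a new column of the model, so a controller can keep learning while it steers. 2) (*Unbounded gain.*) Inputs of very different sizes can make the data arbitrarily ill-conditioned, so compactness arguments fail. We handle both through a game in which probing is free.

**Definition 1** (The $(\varepsilon,\delta)$-game). The controller first picks a unit vector $x_0$ and disturbances with $\|w_t\|\le\varepsilon$. Rounds $t=0,\dots,\max(L,N)-1$ then proceed as follows.

1. If $t<N$, the controller picks a unit vector $q_t\in\mathbb R^N$ orthogonal to the earlier ones, and a closed ball of radius $\delta$ inside the unit ball of $\mathbb R^n$.
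2. If $t<L$, it picks $u_t$. Its choices must place $y_t$ in the span of the $q_i$ picked so far.
3. If $t<N$, nature picks $g_t$ in the named ball. The state evolves by (1), with $\Xi q_i=g_i$.

The controller wins if $\|x_L\|\le\varepsilon$. In the *bounded* game it must also keep $\|z_t\|\le1/\delta$ for all $t<L$.

**Lemma 2.** *Fix $\delta\in(0,1)$. If $L<L^*$, then for some $\varepsilon>0$ the controller cannot force a win in the bounded game. If $L<L_0$, the same holds without the bound on $z_t$.*

We prove this by playing the game with an infinitesimal $\varepsilon$, in a field of Puiseux series. The use of such fields to study limits of games goes back to Bewley and Kohlberg [14]. Nature answers with algebraically independent numbers, and causality then means that early decisions have zero derivative with respect to late answers. A winning trajectory yields a polynomial identity. Differentiating it in the last direction actually used gives the dimension count.

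**Lemma 3.** *Let $L<L^*$. There are $a,C>0$, depending only on $n,m,L,C_0$ and the shared matrix, with the following property. In (1), let $\|\theta\|_F\le1$, let $\Xi$ have density at most $C_0$, and fix disturbances with $\|w_t\|\le\varepsilon<1$. Then every controller satisfies*
$$\mathbb P\Big[\|x_L\|\le\varepsilon,\ \max_{t<L}\|z_t\|\le\varepsilon^{-a}\Big]\le C\varepsilon^a.$$
*If $L<L_0$, the condition on $z_t$ can be dropped.*

### 3.2 Upper Bound on $\|x_L\|$

When the state is large, the normalized noise is negligible. The controller $\pi_\kappa$ then either removes almost all of the state or declines to steer, and it rarely declines if $\kappa$ is large.

**Lemma 4.** *Suppose Assumption 1 holds and $L\ge L^*$. There is a function $b(\kappa)$, independent of $\gamma$ and tending to $0$ as $\kappa\to\infty$, with the following property. For every $p>0$ and $\lambda>C_0b(\kappa)(2\gamma)^{pL}$, there is a constant $C'$ such that, under $\pi_\kappa$,*
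$$\mathbb E\big[\|x_{(d+1)L}\|^p\mid\mathcal H_d\big]\le\lambda\|x_{dL}\|^p+C'\qquad\text{for all }d.$$
*This remains true if a shared matrix is replaced in $\pi_\kappa$ by a sufficiently accurate estimate.*

### 3.3 Summary of Main Results

**Theorem 1.** *Suppose Assumption 1 holds and $\sigma_w>0$.*

*(a) If $L\ge L^*$, there is a single $\kappa$ such that $\pi_\kappa$ stabilizes the system at every amplitude. Moreover, for every $\gamma$ and $p$, all large enough $\kappa$ give $\sup_t\mathbb E\|z_t\|^p<\infty$.*

*(b) If $L<L^*$, there is $c$ such that the system diverges under every controller of gain $\kappa$ whenever $\gamma\ge(2+\kappa)^c$.*

*(c) If $L<L_0$, there is $\gamma_0$ such that the system diverges under every controller whenever $\gamma\ge\gamma_0$.*

*The constants $c$ and $\gamma_0$ depend only on $n,m,L,C_0$ and the shared matrix.*

Taking $p=2$ in (a) gives a finite average LQR cost. Three further consequences deserve comment.

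**Benefits of Meta-Learning.** Knowing the task distribution and its correlations does not change $L^*$, as long as each new model retains a bounded density. Such knowledge can affect the tolerable amplitude below $L^*$. A shared component changes $L^*$ itself. For $n=m=100$, the critical length is $120$ in general, $101$ with $B$ shared, and $20$ with $A$ shared. By Lemma 4, at a given amplitude the shared matrix need only be learned to finite accuracy.

**Impact of $M$ and $m$.** In the general regime, the simple split with training length $M=n+k$ attains the threshold. Inputs beyond the first $\lceil\sqrt n\rceil$ do not lower it. If $m>\ell$, then $L^*<n+m$, so the system can be stabilized on blocks too short to identify it. In the example above, full identification followed by steering takes $201$ steps.

**Impact of the Gain.** In the shared regimes $L_0=L^*$, so unrestricted gain does not help. In the general regime,
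$$L^*-L_0\le m,\qquad L^*-n\le3(L_0-n)+1.$$
For $L_0\le L<L^*$, part (b) shows that any stabilizing controller needs a gain that grows at least as a power of $\gamma$.

## 4 Minimum Time for Exact Regulation

Without noise, $L^*$ is exact for all controllers in every regime.

**Proposition 1.** *Suppose Assumption 1 holds, $\sigma_w=0$ and $x_0\ne0$. If $L\ge L^*$, then $\pi_\infty$ gives $x_L=0$ almost surely. If $L<L^*$, then $x_L\ne0$ almost surely under every controller.*

A known generic system can be steered to the origin in $\lceil n/m\rceil$ steps. An unknown one needs exactly $n+\ell$. This is the time a controller needs to carry out the reset that [1] assumes.

## 5 Conclusions

Finite-gain stabilization in the episodic block model has a sharp threshold. It consists of $n$ steps to learn the state matrix, $k$ steps to learn $k$ inputs, and $\lceil n/k\rceil$ steps to use them. Neither probing while steering nor statistical knowledge of the tasks lowers it, whereas shared structure does. It remains open to close the gap between $L_0$ and $L^*$ for unrestricted gain, and to find the critical amplitude below the threshold.

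## A Proof of Lemma 1

Diagonalize $A$ over $\mathbb C$. Take any $j\le n$ rows and the first $j$ columns of $[B,AB,\dots]$. This minor is a nonzero polynomial in $B$. Indeed, assign to each input as many of the rows as it has columns, and let $B$ be the indicator matrix of the assignment. Up to sign, the minor becomes a product of Vandermonde determinants. So for almost every real $B$ all these minors are nonzero, which gives (i).

In (ii) we have $\deg r<n$, so the complex range of $r(A)$ contains a coordinate vector $e_i$. Suppose $e_i=\mathcal C_h(A,B)v$. Since $kh<n$, there is a nonzero $kh\times kh$ minor that avoids row $i$. This forces $v=0$, a contradiction.

Fubini's theorem gives the statement for pairs. The statement for fixed $B$ follows because (i) and (ii) are invariant under changes of state coordinates, which act transitively on matrices $B$ of rank $k$. ∎

## B Proof of Lemma 2

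We use two standard facts [15, Chapter 2]. First, by quantifier elimination, a first-order formula over a real closed field defines a semialgebraic set and keeps its truth value in every real closed extension. Second, the Puiseux series in $\varepsilon$ over a real closed field form a real closed field, in which $\varepsilon$ is a positive infinitesimal. Adjoining $\sqrt{-1}$ makes it algebraically closed.

### B.1 A generic play

Decreasing $\delta$ helps the controller, so we may take $\delta$ rational. Suppose the controller can force a win for every $\varepsilon>0$. We show that $L\ge L^*$ in the bounded game, and that $L\ge L_0$ in general.

Let $\mathbb F_0\subset\mathbb R$ be the real closure of the field generated by the entries of the shared matrix, if any. We construct countable real closed fields $\mathbb F_0\subset\mathbb F_1\subset\cdots\subset\mathbb R$, and write $\mathbb K_t$ for the Puiseux series over $\mathbb F_t$.

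Being able to force a win from a position is a first-order property. So the controller can force a win over $\mathbb K_0$ with infinitesimal $\varepsilon$, and we choose $x_0$ and all $w_t$ over $\mathbb K_0$. From a winning position over $\mathbb K_t$, it has a winning move over $\mathbb K_t$. The ball it names contains a nonempty open set of real points. Nature picks such a point $g_t$, with coordinates algebraically independent over $\mathbb F_t$. Let $\mathbb F_{t+1}$ be the real closure of $\mathbb F_t(g_t)$. For $t\ge N$ the fields stay fixed.

In the resulting play, $x_t$, $u_t$ and $q_t$ have entries in $\mathbb K_t$, and $\|x_L\|\le\varepsilon$.

For a series $v$, put $|v|=2^{-\operatorname{ord}v}$, where $\operatorname{ord}v$ is its lowest exponent. This absolute value is ultrametric. Extend it to vectors, matrices, exterior products and polynomials by taking the maximum over coefficients. If $|v|\le1$, write $\bar v$ for the coefficient of $\varepsilon^0$. We have $|q_t|=1$, $|g_t|=1$, and $|x_L|,|w_t|\le|\varepsilon|<1$.

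The partial derivatives in the coordinates of $g_0,\d,g_{N-1}$ extend uniquely to derivations of $\mathbb F_N$ over $\mathbb F_0$. They extend coefficientwise to $\mathbb K_N(\sqrt{-1})$. For a vector $e$ over this field with $|e|\le1$, put $\partial_{i,e}=\sum_je_j\,\partial/\partial g_{i,j}$. Then
$$\partial_{i,e}g_i=e,\qquad\partial_{i,e}\mathbb K_i=0,\qquad|\partial_{i,e}v|\le|v|.\tag{2}$$

A null semialgebraic set defined over $\mathbb F_0$ lies in a hypersurface defined over $\mathbb F_0$. Hence Lemma 1 applies whenever the varying entries are algebraically independent over $\mathbb F_0$.

Finally, for $i<\min(L,N)$ define
$$r_i(s)=\sum_{t=i}^{L-1}(q_i^Ty_t)\,s^{L-1-t},\qquad\rho_i=q_i^Ty_i.$$
Coefficients with $t\le\tau$ lie in $\mathbb K_\tau$, so
$$\deg\partial_{\tau,e}r_i<L-1-\tau.\tag{3}$$

### B.2 Shared $A$

Here $x_L=A^Lx_0+\sum_ir_i(A)g_i+\sum_tA^{L-1-t}w_t$. Divide by the power of $\varepsilon$ whose absolute value is $\max(1,\max_i|r_i|)$, and take constant terms. This gives
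$$\alpha A^L\bar x_0+\sum_i\tilde r_i(A)g_i=0,\qquad\alpha\in\{0,1\}.$$
Some $\tilde r_i$ is nonzero, since otherwise $\alpha=1$ and $A^L\bar x_0=0$. Let $\tau$ be the last such index, and put $h=L-1-\tau$.

Applying $\partial_{\tau,e}$ for each coordinate vector $e$, and using (3), shows that the range of $\tilde r_\tau(A)$ lies in that of $\mathcal C_h(A,[g_0,\dots,g_\tau])$. By Lemma 1, $(\tau+1)h\ge n$. Since $\tau+1\le m$, we obtain $L=(\tau+1)+h\ge\ell$.

### B.3 The first $n$ steps

From now on $A$ is not shared. Let $p_i$ consist of the first $n$ coordinates of $q_i$, so that $x_t=\sum_{i\le t}(q_i^Ty_t)p_i$. We claim that
$$|\rho_t|\,|p_0\wedge\dots\wedge p_t|=|p_0\wedge\dots\wedge p_{t-1}\wedge x_t|\ge1\qquad(t<\min(n,L)).\tag{4}$$
The equality is immediate, and the inequality holds at $t=0$. For the induction step, put $\omega=p_0\wedge\dots\wedge p_t$ with $t+1<n$. Then
$$\partial_{t,e}(\omega\wedge x_{t+1})=\rho_t\,\omega\wedge e.$$
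If $e$ is a coordinate vector outside the index set of a largest coefficient of $\omega$, then $|\omega\wedge e|=|\omega|$. So (2) proves the claim.

If $L\le n$, then $|x_L|\ge|\partial_{L-1,e_1}x_L|=|\rho_{L-1}|\ge1$, a contradiction. Hence $H:=L-n\ge1$.

In the general regime, put $f_i(s)=sp_i-g_i$. Then $\sum_i(q_i^Ty_t)f_i=sx_t-x_{t+1}+w_t$. Multiplying by $s^{L-1-t}$ and summing gives
$$\sum_ir_if_i=s^Lx_0-x_L+\sum_{t<L}s^{L-1-t}w_t.\tag{5}$$

### B.4 The bounded game in the general regime

Here $|z_t|\le1$, so we may take constant terms throughout. We omit the bars in this subsection. Then $x_L=0$ and $w_t=0$. By (4), $\rho_0,\dots,\rho_{n-1}$ are nonzero and $x_0,\dots,x_{n-1}$ is a basis.

Define a linear map $\psi$ from vectors to polynomials by $\psi(x_t)=s^t$ for $t<n$, and extend it to commute with multiplication by $s$. It is defined over $\mathbb F_{n-1}$. It annihilates $sx_t-x_{t+1}$ for $t\le n-2$, and hence, by triangularity, $f_0,\dots,f_{n-2}$. With $\chi_i=\psi(f_i)$, identity (5) becomes
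$$s^L=\sum_{i=n-1}^{\tau}r_i\chi_i,\tag{6}$$
where $\tau$ is the last index with $r_\tau\ne0$.

For $i\ge n-1$, the $n$ lowest coefficients of $\chi_i$ are algebraically independent over $\mathbb F_i$, and the coefficient of $s^n$ lies in $\mathbb F_i$. The polynomial $\chi=\chi_{n-1}$ has degree $n$, since $\rho_{n-1}\chi=s^n-\psi(x_n)$. Its constant term is nonzero, so (6) excludes $\tau=n-1$. Put
$$j=\tau-n+1\in\{1,\dots,m\},\qquad h=L-1-\tau.$$
The roots of $\chi$ are algebraic over $\mathbb F_\tau$, so $\chi_\tau$ and $\chi$ are coprime.

Apply $\partial_{\tau,e}$ to (6) for each coordinate vector $e$:
$$r_\tau\,\psi(e)=\sum_{i=n-1}^{\tau}(\partial_{\tau,e}r_i)\,\chi_i.$$
Let $\mathcal P_h$ be the complex polynomials of degree less than $h$. By (3), the space $\mathcal M=\sum_{i=n-1}^{\tau}\chi_i\mathcal P_h$ contains $r_\tau\mathcal P_n$. Clearly $\dim\mathcal M\le(j+1)h$.

Let $\zeta=\gcd(r_\tau,\chi)$ have degree $b$, so that $b\le h$. The multiples of $\chi$ in $r_\tau\mathcal P_n$ form a space of dimension $b$. Therefore $r_\tau\mathcal P_n+\chi\mathcal P_h\subset\mathcal M$ has dimension at least $n+h-b$. All its elements are divisible by $\zeta$, so it meets $\chi_\tau\mathcal P_b\subset\mathcal M$ only in zero.

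Thus $\dim\mathcal M\ge n+h$, which gives $jh\ge n$. Consequently $L=n+j+h\ge n+\ell$.

### B.5 The bound $mH\ge n$

This argument covers the general regime and shared $B$, with no bound on $z_t$. Suppose $mH<n$.

Set $\Xi=\sum_{i<N}g_iq_i^T$, so that (1) holds over $\mathbb K_N$. Since $g_i=\bar\Xi\bar q_i$, induction shows that every $g_i$ is algebraic over $\mathbb F_0(\bar\Xi)$. By transcendence degree, the $nN$ entries of $\bar\Xi$ are algebraically independent over $\mathbb F_0$. So Lemma 1 applies to $(\bar A,\bar B)$.

Define $\nu$ by $\nu^Tv=\det[p_0,\dots,p_{n-2},v]$. Then $|\nu|\le1$, $\nu^Tx_t=0$ for $t<n-1$, and $|\nu^Tx_{n-1}|\ge1$ by (4). For a coordinate vector $e$, define
$$\partial=\sum_{i<N}\partial_{i,a_i},\qquad a_i=(\nu^Tp_i)e+\Xi\,\partial q_i.$$
This is a valid recursion, because $\partial q_i$ involves only $a_0,\dots,a_{i-1}$. It gives $|a_i|\le1$, and $a_i=0$ for $i<n-1$. Hence $\partial$ does not increase absolute values, and it annihilates $\mathbb K_{n-1}$.

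Differentiating $\Xi q_i=g_i$ gives $(\partial\Xi)q_i=(\nu^Tp_i)e$ for all $i$. That is, $\partial A=e\nu^T$ and $\partial B=0$. Differentiating (1) now yields
$$\partial x_L=r(A)e+\sum_{t=n}^{L-1}A^{L-1-t}B\,\partial u_t,\qquad r(s)=\sum_{t=n-1}^{L-1}(\nu^Tx_t)s^{L-1-t}.$$
Here $\deg r\le H$ and $|r|\ge1$.

Divide by the power of $\varepsilon$ with absolute value $|r|$. Since $\mathcal C_H(\bar A,\bar B)$ has full column rank, the rescaled $\partial u_t$ have absolute value at most one. Taking constant terms gives a nonzero $\tilde r$, independent of $e$, such that the range of $\tilde r(\bar A)$ lies in that of $\mathcal C_H(\bar A,\bar B)$. This contradicts Lemma 1.

### B.6 The bound $3H+1\ge2\sqrt n$

We work in the general regime, over $\mathbb K_N(\sqrt{-1})$, with no bound on $z_t$. Put
$$P=[p_0,\dots,p_{n-1}],\qquad G=[g_0,\dots,g_{n-1}],\qquad V=PG^{-1},\qquad D=|\det V|.$$
The matrix $G$ is real and invertible. So $|V|\le1$, $D\le1$, and (4) gives $|\rho_{n-1}|\ge1/D$. Thus ill-conditioned data force a large coefficient $\rho_{n-1}$.

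*Step 1: A polynomial in $V$ is small on a large subspace.* Define a linear map $E$ on vector polynomials of degree at most $H$ by $E(s^jv)=V^{H-j}v$. For $j<H$,
$$E(s^jf_i)=V^{H-j-1}(p_i-Vg_i),$$
which vanishes for $i<n$. At most $H$ other indices $i$ occur in (5). So the vectors $\lambda$ with $\lambda^TE(s^jf_i)=0$ for all these $i$ and all $j<H$ form a space $\Lambda$ of codimension at most $H^2$.

Applying $\partial=\partial_{\tau,e}$ to (5) gives
$$r_\tau e=\sum_i(\partial r_i)f_i+\sum_{i>\tau}s\,r_i\,\partial p_i+\partial x_L.\tag{7}$$
We claim that, for $\lambda\in\Lambda$, $|e|\le1$, $\tau\ge n-1$ and $0\le j\le\tau-n+1$,
$$|\lambda^TE(s^jr_\tau e)|\le|\varepsilon|\,|\lambda|.$$
Use downward induction on $\tau$. Multiply (7) by $s^j$ and apply $\lambda^TE$. The first sum vanishes by (3). The second obeys the bound by induction, since $|\partial p_i|\le1$ and $j+1\le i-n+1$. The last term obeys it because $|\partial x_L|\le|\varepsilon|$.

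Factor $r_{n-1}(s)=\rho_{n-1}\prod_{i=1}^H(s-\xi_i)$, and put $Y=\prod_{i=1}^H(I-\xi_iV)$. The claim with $\tau=n-1$ gives
$$|\lambda^TY|\le|\varepsilon|\,D\,|\lambda|\qquad(\lambda\in\Lambda).\tag{8}$$

*Step 2: Every $I-\xi V$ has an $(n-1)$-minor of absolute value at least one.* It suffices to prove this for $G-\xi P$. Let $\omega_t=\bigwedge_{i<t}(g_i-\xi p_i)$, with $\omega_0=1$.

For $t\le n-2$, at least two coordinates lie outside the index set of a largest coefficient of $\omega_t$. Choose $e$ supported on two of them, with $|e|=1$ and $\partial_{t,e}\xi=0$. This is possible because the last condition is one linear equation. Then
$$|\omega_{t+1}|\ge|\partial_{t,e}\omega_{t+1}|=|\omega_t\wedge e|=|\omega_t|.$$
Hence $|\omega_{n-1}|\ge1$.

*Step 3: Low-rank corrections.* Elimination with largest pivots diagonalizes any matrix by row and column operations that preserve $|\cdot|$. Call the absolute values of the diagonal entries its singular values. The product of the largest $j$ of them is the largest absolute value of a $j$-minor.

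Put $\beta=D^{-1/H}\ge1$, and divide the factors of $Y$ into two types.

- Suppose $|\xi|>\beta$. At most $H-1$ singular values of $V$ are at most $1/|\xi|$, since all are at most one and their product is $D$. Replace these by one to obtain $V'$. Then $|(\xi V')^{-1}|<1$, so $|(I-\xi V')^{-1}|\le1$.
- Suppose $|\xi|\le\beta$. Replace the smallest singular value of $I-\xi V$ by one. The result has absolute value at most $\beta$. By Step 2, its determinant has absolute value at least one.

Let $H_1$ and $H_2$ count the two types, and let $Y_1$ and $Y_2$ be the products of the corrected factors. The original factors commute, so $Y-Y_2Y_1$ has rank at most $H_1(H-1)+H_2$. Put
$$J=H^2+H_1(H-1)+H_2\le H(H+H_1+1).$$

Suppose $J<n$. By (8) and $|Y_1^{-1}|\le1$, we have $|\lambda^TY_2|\le|\varepsilon|D|\lambda|$ on a subspace of dimension $n-J$. By elimination, this subspace is spanned by $n-J$ rows of a matrix that preserves $|\cdot|$. Multiplying $Y_2$ by that matrix and bounding the determinant row by row gives
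$$1\le|\det Y_2|\le(|\varepsilon|D)^{n-J}\beta^{H_2J}<D^{\,n-J-H_2J/H}.$$
Since $D\le1$, it follows that $n\le J(1+H_2/H)$. This inequality also holds when $J\ge n$. As $H_1+H_2=H$,
$$n\le(H+H_1+1)(H+H_2)\le\Big(\frac{3H+1}{2}\Big)^2.$$

Section B.2 settles shared $A$, and B.5 settles shared $B$. In the general regime, B.4 gives $L\ge L^*$ for the bounded game, and B.5 and B.6 give $L\ge L_0$ without the bound. ∎

## C Proof of Lemma 3

We use two more standard facts. A positive semialgebraic function on $(0,1)$ exceeds some power of its argument near zero [16, Section 2.6]. Within the unit ball, the points at distance at most $\delta\le1$ from the zero set of a nonzero polynomial have volume $O(\delta)$, with a constant depending only on the degree and the dimension [17].

Use the bounded game for the first assertion and the unbounded game for the second. Let $\varepsilon_0(\delta)$ be the supremum of those $\varepsilon\le1$ for which the controller cannot force a win. It cannot force a win for any smaller $\varepsilon$ either. The function $\varepsilon_0$ is semialgebraic, and it is positive by Lemma 2. Hence there is $a>0$ such that the $(\varepsilon,\varepsilon^a)$-game has no forced win for small $\varepsilon$. The remaining $\varepsilon$ are covered by enlarging $C$. Put $\delta=\varepsilon^a$.

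Condition on the controller's random seed. On the unit ball, the density of $\Xi$ is at most a constant times the standard Gaussian density. So it suffices to bound the probability for Gaussian $\Xi$, jointly with the event $\|\Xi\|_F\le1$.

Construct $q_t$ by Gram–Schmidt from $y_t$. If $y_t$ adds no new direction, or $t\ge L$, choose a new orthogonal direction by a fixed measurable rule. Since $q_t$ is determined by the past, $g_t=\Xi q_t$ is standard Gaussian and independent of the past. It lies in the unit ball when $\|\Xi\|_F\le1$.

Consider a position with no forced win, and any legal $q_t$ and $u_t$. Let $S$ be the set of $g$ in the unit ball that lead to a winning position. Then $S$ contains no closed ball of radius $\delta$, so each of its points is within $\delta$ of its boundary. By quantifier elimination, this boundary lies in the zero set of a nonzero polynomial whose degree is bounded in terms of $n,m,L$. Therefore $S$ has Gaussian measure $O(\delta)$.

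The initial position is not winning. On the event in the lemma, the final position is. So $g_t\in S$ in one of the $N$ rounds in which nature moves, and a union bound completes the proof. ∎

## D Proof of Proposition 1

Let $L<L^*$ and $R>0$. Letting $\varepsilon\to0$ in Lemma 3 gives
$$\mathbb P\big[x_L=0,\ \max_{t<L}\|z_t\|\le R\big]=0.$$
A union over integers $R$ proves the second assertion.

Now let $L\ge L^*$. By the second assertion, applied to shorter blocks, $x_t\ne0$ almost surely for all $t<L^*$. If $A$ varies, then $x_0,Ax_0,\dots,A^{n-1}x_0$ are independent for almost every $A$. So the training system is nonsingular and the estimates are exact. The steering system is nonsingular by Lemma 1(i). Hence $x_{L^*}=0$, and therefore $x_L=0$. ∎

## E Proof of Lemma 4

The controller $\pi_\kappa$ commutes with the normalization, so we work with (1).

For a unit vector $v$, consider the noiseless run of $\pi_\infty$ from $v$. Call $(\theta,v)$ *$\kappa$-good* if both linear systems are nonsingular, $x_t\ne0$ for $t<L^*$, and the steering inputs satisfy $\|u_t\|<\kappa\|x_t\|$. This is an open condition. By Appendix D, for each $v$ almost every $\theta$ is $\kappa$-good for large $\kappa$.

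Let $b(\kappa,v)$ be the Lebesgue measure of those $\Xi$ with $\|\theta\|_F\le1$ for which $(\theta,v)$ is not $\kappa$-good. It is upper semicontinuous in $v$ and decreases to zero in $\kappa$. By Dini's theorem, $b(\kappa):=\sup_vb(\kappa,v)\to0$.

Fix $\kappa$. Take a sequence along which the initial direction tends to $v$, the scale of the normalized noise tends to zero, and the estimate of any shared matrix tends to its true value. For almost every $\theta$, the training states, the estimates and the plan converge to their noiseless values. There are two cases.

- Along a subsequence where the test passes, the limiting plan satisfies $\|u_t\|\le\kappa\|x_t\|$. The shrinking has no effect in the limit, so $x_L\to0$.
- Along a subsequence where it fails, $\|u_t\|\le\|x_t\|$ throughout, so $\limsup\|x_L\|\le2^L$.

If $(\theta,v)$ is $\kappa$-good, the test eventually passes. Also, $\|x_L\|\le(1+\kappa)^L(1+\sum_t\|w_t\|)$ always. The reverse Fatou lemma therefore gives
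$$\limsup\int_{\|\theta\|_F\le1}\mathbb E_w\|x_L\|^p\,d\Xi\le2^{pL}b(\kappa).$$

By compactness of the sphere, this bound is uniform in the initial direction. Multiply by $C_0$ and undo the normalization. The conditional moment is then at most $\lambda\|x_{dL}\|^p$ whenever $\|x_{dL}\|$ is large enough and the estimate is accurate enough. For smaller $\|x_{dL}\|$, the gain bound makes it at most a constant. ∎

## F Proof of Theorem 1

*Part (a).* If $C_0b(\kappa)(2\gamma)^{pL}<1$, Lemma 4 bounds the $p$-th moment uniformly at block boundaries. The inequality $\|u_t\|\le\kappa\|x_t\|$ extends the bound to all $z_t$. For given $\gamma$ and $p$, the condition holds for large $\kappa$. Alternatively, fix $\kappa$ with $C_0b(\kappa)<1$. Then, for every $\gamma$, it holds for small $p>0$.

*Parts (b) and (c).* Put $X=\|x_{dL}\|$, $X'=\|x_{(d+1)L}\|$ and $Z=X'/(\gamma^LX)$. Suppose $X>1$ and $X^{-1/2}\le\varepsilon<1$.

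If all disturbances in the block have norm at most $X^{1/2}$, their normalized versions have norm at most $\varepsilon$. In case (b), the normalized quantity $1+\max_{s\le t}\|x_s\|$ then grows by a factor of at most $2+\kappa$ per step. Hence $\|z_t\|\le2(2+\kappa)^L$ in the normalized block.

Take $C\ge1$ in Lemma 3. Put $C_1=\max\{C,2(2+\kappa)^L\}$ in case (b), and $C_1=C$ in case (c). Condition on $\mathcal H_d$ and on such disturbances. Either $C_1\varepsilon^a\ge1$ or Lemma 3 applies, so the probability of $Z\le\varepsilon$ is at most $C_1\varepsilon^a$. For large $X$, the excluded disturbances have probability at most $X^{-a/2}$. Thus there is $X_*>1$ such that
$$\mathbb P[Z\le\varepsilon\mid\mathcal H_d]\le2C_1\varepsilon^a\qquad(X\ge X_*,\ X^{-1/2}\le\varepsilon<1).\tag{9}$$

Let $U(X)=\max(X,X_*)^{-a/2}$. For $X\ge X_*$, integrating (9) gives
$$\mathbb E\big[Z^{-a/2}\mathbf 1\{Z>X^{-1/2}\}\mid\mathcal H_d\big]\le1+2C_1.$$
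Using (9) again on the event $Z\le X^{-1/2}$, we obtain
$$\mathbb E[U(X')\mid\mathcal H_d]\le\Big[(1+2C_1)\gamma^{-La/2}+2C_1X_*^{-a/2}\Big]U(X).$$
The first term in brackets is at most $1/4$ when $\gamma\ge(2+\kappa)^c$ in case (b), or $\gamma\ge\gamma_0$ in case (c), for suitable $c$ and $\gamma_0$. Enlarging $X_*$ makes the second at most $1/4$.

If $X<X_*$, the last Gaussian disturbance of the block gives $X'>2X_*$ with probability bounded away from zero, whatever the controller does. So there is $\lambda<1$ such that $\mathbb E[U(X')\mid\mathcal H_d]\le\lambda U(X)$ in every case.

It follows that $\mathbb EU(\|x_{dL}\|)\le\lambda^d$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $U(\|x_{dL}\|)\le\lambda^{d/2}$ for all large $d$. Hence $\|x_{dL}\|\ge\lambda^{-d/a}$ eventually, and the system diverges. ∎
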